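# Policy evaluation with a bounded transition density: Minimax rates and the limits of a single look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the value function of a discounted Markov reward process from one trajectory of length $n$, using $d$ features. Duan and Wainwright showed that, with horizon $H$, mixing time $\tau$ and mis-specification $\rho$, the worst-case error is of order $(H^2+\tau\rho^2)d/n$, and that multi-step temporal difference (TD) methods attain it up to logarithmic factors. Their hard instances have transition density of order $d$. We determine how far the rate improves when the density is at most $B$. For $\tau\ge H$, $\sqrt H\lesssim B\le d$ and $n$ above a burn-in that is nearly linear in $d$, the minimax excess risk is, up to universal constants,
$$
\frac{d+B(H^2+\tau\rho^2)}{n}+\min\Big\{\frac{Hd}{n},\ \rho\sqrt{\frac dn}\Big\}.
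$$
The last term is a new obstruction: mis-specification can multiply the cost of every feature by the horizon, even when the features are independent over time. The rate is attained by an estimate that uses different look-aheads on different subspaces of features. No weighted multi-step TD method attains it. On one instance with $B=6$, all of them lose a factor $\sqrt H$, whatever their weights and regularization.

## 1 Introduction

Multi-step TD methods estimate a value function by combining observed rewards with a bootstrapped estimate of the remaining return. A long look-ahead reduces the bias caused by an imperfect function class, and is commonly expected to raise the variance.

Duan and Wainwright [1] analyzed this trade-off for a single trajectory. Normalize the value function to be bounded by one, and suppose that $\tau\ge H$. For a kernel of rank $d$, their upper and lower bounds both have order
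$$
\frac{(H^2+\tau\rho^2)\,d}{n}, \tag{1}
$$
up to logarithmic factors. Two conclusions follow. Horizon and mixing time multiply the dimension, and a sufficiently long look-ahead is optimal.

The lower bound in [1] uses a chain with order $d$ nearly closed blocks, so that a constant fraction of all features vary slowly. Its transition density, relative to the stationary law, is of order $d$. The chains simulated in the same paper have density at most two. This raises the question of how much of (1), and how much of the optimality of TD, remains for chains with bounded density.

### 1.1 A preview

A natural guess is that a density bound $B$ replaces $d$ by $B$ in (1), leaving only the regression term $d/n$ to depend on the dimension. This is right for well-specified models and wrong otherwise. For $B\gtrsim\sqrt H$ and $d\ge B(H^2+\tau)$, our results give the following three regimes.

| Mis-specification | Minimax excess risk | Look-ahead used on fast features |
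|---|---|---|
| $\rho\le\sqrt{d/n}$ | $d/n$ | constant |
| $\sqrt{d/n}\le\rho\le H\sqrt{d/n}$ | $\rho\sqrt{d/n}$ | $\rho\sqrt{n/d}$ |
| $\rho\ge H\sqrt{d/n}$ | $Hd/n$ | Monte Carlo |

Thus the term $H^2d/n$ in (1) improves by $H^2$ in a well-specified model, but only by $H$ under fixed mis-specification.

The obstruction is a hidden random walk whose steps are an unknown linear combination of the features. If the walk relaxes in $T$ steps, its position has correlation of order $T^{-1/2}$ with its latest step. A value function of size $\rho$ that depends on the position therefore has a projection of squared norm $\rho^2/T$. Finding that projection requires correlating the features with $T$ later rewards, at a variance of $Td/n$. The two quantities balance at $\rho\sqrt{d/n}$.

### 1.2 Related work

The closest work is [1], which extends the i.i.d. analysis of Duan, Wang and Wainwright [2]. Our lower bounds of order $BH^2/n$ and $B\tau\rho^2/n$ simplify the two mechanisms in [1] and apply them to order $B$ blocks. Mou et al. [4] give instance-dependent bounds for TD($\lambda$) around its own fixed point. For $\rho=0$, the order $(d+BH^2)/n$ can be read off from the asymptotic covariance in such bounds. They do not determine the best possible error for the projection of a mis-specified value function.

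Optimal approximation factors for i.i.d. transition pairs were found by Mou, Pananjady and Wainwright [3], and in the off-policy case by Amortila, Jiang and Szepesvári [5]. Those lower bounds do not apply to a trajectory, from which Monte Carlo regression is consistent. We borrow from [3] the birthday argument for hiding structure in a large state space. The failure of uniform estimation under an unlearnable nuisance goes back to Robins and Ritov [14]. Our density condition is the uniformly stochastic transition condition of Munos and Szepesvári [6].

Variance comparisons between TD, Monte Carlo and compound returns appear in [7, 8, 9], and a state-dependent choice between TD and Monte Carlo in [10]. Slow modes are treated separately, to speed up iterative methods, in adaptive aggregation [12] and deflated value iteration [11]. The first step of our estimate is a form of slow feature analysis [13]. To our knowledge, the square-root term, the matching estimate and the sub-optimality of the whole weighted TD family are new.

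### 1.3 Our contributions and paper organization

Theorem 1 bounds the risk of an estimate with two look-aheads. Theorem 2 is a minimax lower bound, and Corollary 1 identifies the rate. Theorem 3 gives an instance on which every estimate in the family of [1] is sub-optimal. Section 2 sets up the problem, Sections 3 and 4 state the upper and lower bounds, and Section 5 contains the proofs. Two technical lemmas are proved in the appendices.

**Notation.** The symbols $c,C,c_0,c_1$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Throughout, $n\ge3$.

## 2 Background and problem set-up

### 2.1 Markov reward processes

Let $P$ be a transition kernel on a standard Borel space $\mathcal X$, with stationary law $\mu$. The reward $r$ and discount $\gamma$ are known. The horizon is $H=(1-\gamma)^{-1}$ and the value function is $V^*=(I-\gamma P)^{-1}r$. We observe a stationary path $X_1,\dots,X_n$.

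Let $\mathbb H$ be a known linear space of functions of dimension at most $d$, and let $\Pi$ be the $L^2(\mu)$-projection onto it. As in the lower bound of [1], the loss is $\|\hat f-\Pi V^*\|_\mu^2$. For $\hat f\in\mathbb H$, this equals the excess risk $\|\hat f-V^*\|_\mu^2-\|\Pi V^*-V^*\|_\mu^2$. We assume the following, with $\tau,\kappa,B\ge1$ and $\rho\in[0,1]$.

- **(MIX)** For some probability measure $\nu$, we have $P(x,\cdot)\ge\nu/\tau$ for all $x$.
- **(KER)** Every $f\in\mathbb H$ satisfies $\|f\|_\infty\le\kappa\sqrt d\,\|f\|_\mu$.
- **(VAL)** We have $\|V^*\|_\infty\le1$ and $\|V^*-\Pi V^*\|_\mu\le\rho$.
- **(DEN)** We have $P(x,\cdot)\le B\mu$ for all $x$.

The first two conditions follow from the mixing and eigenfunction conditions of [1] for a kernel of rank $d$. Condition (DEN) is the additional structure. It involves neither smoothness nor reversibility.

### 2.2 Weighted TD estimates

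For a probability vector $w\in\mathbb R^K$, define the return
$$
G_t^w(f)=\sum_{k=1}^Kw_k\Big\{\sum_{l=0}^{k-1}\gamma^lr(X_{t+l})+\gamma^kf(X_{t+k})\Big\}.
$$
Suppose that $\mathbb H$ has kernel $\varphi(x)^\top\varphi(x')$ and that $r=\theta_r^\top\varphi$. The estimate of [1], with ridge parameter $\lambda\ge0$, is the function $f=\theta^\top\varphi$ solving
$$
\frac1{n-K}\sum_{t=1}^{n-K}\varphi(X_t)\{G_t^w(f)-f(X_t)\}=\lambda(\theta-\theta_r). \tag{2}
$$
This family contains $K$-step TD and truncated TD($\lambda$). Every feature is paired with the same return.

### 2.3 An estimate with two look-aheads

Fix an integer $K$. Set $N=\lfloor n/6\rfloor$, $M=\lceil H\log n\rceil$, $I_1=\{N+1,\dots,2N\}$ and $I_2=\{4N+1,\dots,5N\}$. For $f\in\mathbb H$ and a set of times $I$, put
$$
\bar f_t=\frac1K\sum_{k=1}^K\gamma^kf(X_{t-k}),\qquad
\hat\Sigma_I(f)=\frac1{|I|}\sum_{t\in I}f(X_t)^2,\qquad
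\hat S_I(f)=\frac1{|I|}\sum_{t\in I}\bar f_t^{\,2}.
$$

**Step 1.** Compute a basis $\psi=(\psi_j)$ of $\mathbb H$ that is orthonormal for $\hat\Sigma_{I_1}$ and orthogonal for $\hat S_{I_1}$. Call $j$ *slow* if $\hat S_{I_1}(\psi_j)>13/K$, and *fast* otherwise.

**Step 2.** Define vectors $\alpha_t$ and $Z_t$ by
$$
\begin{aligned}
j\text{ fast:}&\quad \alpha_{t,j}=\frac1K\sum_{k=1}^K\gamma^k\psi_j(X_{t-k}),& Z_{t,j}&=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)\gamma^k\psi_j(X_{t-k}),\\
j\text{ slow:}&\quad \alpha_{t,j}=0,& Z_{t,j}&=\sum_{k=0}^{M-1}\gamma^k\psi_j(X_{t-k}).
\end{aligned}
$$
Solve $\hat A\hat\theta=\hat b$, where
$$
\hat A=\frac1N\sum_{t\in I_2}\{\psi(X_t)-\alpha_t\}\psi(X_t)^\top,\qquad \hat b=\frac1N\sum_{t\in I_2}Z_t\,r(X_t).
$$

**Step 3.** Return $\hat f_K=\hat\theta^\top\psi$. Return zero instead if $\hat\Sigma_{I_1}$ or $\hat A$ is singular, or if $\|\hat\theta^\top\psi\|_\infty>2\kappa\sqrt d$.

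The fast rows of this system are TD equations with uniform weights on $\{1,\dots,K\}$, written with eligibility traces. The slow rows are Monte Carlo regression equations. We write $\hat f_{\rm MC}$ for the version that declares every index slow.

## 3 Non-asymptotic upper bounds

### 3.1 Statement of upper bound

Consider the sample size condition
$$
n\ge c_0\{\kappa^2Kd+B(K^2+\tau)+H\}\log^2n. \tag{3}
$$

**Theorem 1 (Upper bound).** *Assume (MIX), (KER), (VAL) and (DEN).*

*(a) If $K\ge516$ and (3) holds, then*
$$
\mathbb E\|\hat f_K-\Pi V^*\|_\mu^2\le c_1\Big\{\frac{\rho^2}{K}+\frac{\kappa^2Kd}{n}+\frac{B(H^2+\tau\rho^2)}{n}\Big\}.
$$

*(b) If (3) holds with $K=1$, then*
$$
\mathbb E\|\hat f_{\rm MC}-\Pi V^*\|_\mu^2\le c_1\,\frac{(H+\kappa^2)d+B(H^2+\tau\rho^2)}{n}.
$$

See Section 5.1 for the proof. Neither estimate uses $B$ or $\tau$. In part (a), neither $H$ nor $\tau$ multiplies $d$, in the bound or in the burn-in.

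### 3.2 Consequences

Part (a) is an oracle inequality with approximation factor $1+c_1/K$. The usual contraction bound for a look-ahead $K\le H$ gives a factor of order $H/K$.

For a non-parametric example, suppose that spaces $\mathbb H_d$ satisfy (KER) and approximate $V^*$ to within $d^{-\alpha}$, where $\alpha>0$. Taking $K=516$ and $d=\lceil n^{1/(2\alpha+1)}\rceil$ gives, for large $n$,
$$
\mathbb E\|\hat f_K-V^*\|_\mu^2\lesssim\kappa^2n^{-\frac{2\alpha}{2\alpha+1}}+\frac{B(H^2+\tau)}n.
$$
The leading term is that of ordinary regression. The corresponding bound in [1] scales as $(H^2/n)^{2\alpha/(2\alpha+1)}$.

## 4 Lower bounds on policy evaluation

### 4.1 Set-up for lower bounds

Let $\mathfrak C=\mathfrak C(d,H,\tau,B,\rho)$ be the class of instances $(\mathcal X,\mathbb H,r,P)$ that satisfy the four assumptions with $\kappa=2$ and have $1,r\in\mathbb H$. The minimax risk is
$$
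\mathfrak M_n=\sup_{(\mathcal X,\mathbb H,r)}\ \inf_{\hat f}\ \sup_{P:\,(\mathcal X,\mathbb H,r,P)\in\mathfrak C}\mathbb E\|\hat f-\Pi V^*\|_\mu^2.
$$
The estimator knows $(\mathcal X,\mathbb H,r)$ and all parameters, observes the full states, and may return any function. As in [1], the hard instances may depend on $n$.

### 4.2 Statement of lower bound

**Theorem 2 (Minimax lower bound).** *Suppose that $\tau\ge H\ge4$, $768\le B\le d$ and $n\ge d+B(H^2+\tau)$. Then*
$$
\mathfrak M_n\gtrsim\frac{d+B(H^2+\tau\rho^2)}n+\min\Big\{\frac{Hd}n,\ \rho\sqrt{\frac dn},\ \Big(\frac{B\rho d}{n}\Big)^{2/3}\Big\}.
$$

See Section 5.2 for the proof.

### 4.3 Comparison with upper bound

**Corollary 1.** *In the setting of Theorem 2, suppose that $n\ge C\{d\log^4n+B(H^2+\tau)\log^2n\}$ and $B\ge\sqrt H$. Then*
$$
\mathfrak M_n\asymp\frac{d+B(H^2+\tau\rho^2)}n+\min\Big\{\frac{Hd}n,\ \rho\sqrt{\frac dn}\Big\}. \tag{4}
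$$
*If $B<\sqrt H$, then (4) still holds when $\rho\le B^2\sqrt{d/n}$ or $\rho\ge H^{3/2}B^{-1}\sqrt{d/n}$.*

*Proof.* Let $K_*=\min\{H,\rho\sqrt{n/d}\}$, so that the last term of (4) is $K_*d/n$. Each of the three hypotheses gives $K_*^3\le B^2\rho^2n/d$. Hence the third entry of the minimum in Theorem 2 can be dropped.

For the upper bound, use Theorem 1(b) if $K_*=H$. Otherwise use Theorem 1(a) with $K=516+\lceil K_*\rceil$. Condition (3) holds because $K\lesssim H$ and $Kd\lesssim\sqrt{nd}$. ∎

At $B=d$, the rate (4) reduces to (1). For every $B$ allowed in Theorem 2, the corollary covers the well-specified case, and it covers each fixed $\rho>0$ once $n$ is large.

### 4.4 Sub-optimality of weighted TD

**Theorem 3.** *Suppose that $\tau\ge H\ge c_0$, $d\ge4$, $n\ge c_0(d+\tau)\log^2n$ and $c_0H/\sqrt n\le\rho\le1$. There are an instance in $\mathfrak C(d,H,\tau,6,\rho)$ and a feature map $\varphi$, with Gram matrix between $\frac12I$ and $\frac32I$, that have the following property. For every deterministic choice of $K\le n/2$, $w$ and $\lambda\ge0$, with probability at least $c$, every solution $\hat f$ of (2) satisfies*
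$$
\|\hat f-\Pi V^*\|_\mu^2\ge c\min\{\rho^2,\ Hd/n\}.
$$

See Section 5.3 for the proof. The parameters may be tuned with full knowledge of the instance.

To see the size of the gap, take $\tau=H$ and $d=H^2$. At $\rho^2=Hd/n$, every weighted TD estimate has risk $\gtrsim Hd/n$, while Theorem 1 gives $\sqrt H\,d/n$. At $\rho=1$, weighted TD has excess risk bounded away from zero until $n$ is of order $H^3$, while the excess risk of $\hat f_K$ tends to zero with $n=H^2\,\mathrm{polylog}(H)$.

## 5 Proofs

We extend the stationary chain to all integer times. Write $e=V^*-\Pi V^*$ and $\zeta_{t+1}=V^*(X_{t+1})-PV^*(X_t)$. The $\zeta_t$ are martingale differences, bounded by two, with conditional variance at most one. The Bellman equation reads
$$
r(X_t)=V^*(X_t)-\gamma V^*(X_{t+1})+\gamma\zeta_{t+1}. \tag{5}
$$

### 5.1 Proof of Theorem 1

The first lemma shows that correlations at lags of two or more contribute $B$, rather than $d$, to a total variance.

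**Lemma 1.** *Assume (MIX) and (DEN). Let $\psi$ be a vector of $m$ functions whose Gram matrix in $L^2(\mu)$ is at most $2I$, and suppose that $\sup_x|\psi(x)|^2\le\Lambda$.*

*(a) For any finite real sequence $(u_k)$,*
$$
\mathbb E\Big|\sum_ku_k\psi(X_{-k})\Big|^2\le6m\sum_ku_k^2+2B\Big(\sum_k|u_k|\Big)^2.
$$

*(b) For $k\ge0$ and $f\in L^2(\mu)$, the average $\bar U$ of $\psi(X_{t-k})f(X_t)$ over $N$ consecutive times satisfies*
$$
\mathbb E|\bar U-\mathbb E\bar U|^2\le\{(2k+3)\Lambda+16B\tau\}\|f\|_\mu^2/N.
$$

The second lemma controls the empirical quadratic forms. Let $S(f)=\mathbb E\bar f_t^{\,2}$.

**Lemma 2.** *Assume (MIX), (KER), (DEN) and (3). Let $I$ consist of between $n/12$ and $n$ consecutive times. With probability at least $1-1/n$, for all $f\in\mathbb H$,*
$$
\big|\hat\Sigma_I(f)-\|f\|_\mu^2\big|\le\tfrac12\|f\|_\mu^2,\qquad
|\hat S_I(f)-S(f)|\le\tfrac12\{S(f)+\|f\|_\mu^2/K\}.
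$$
*The first bound requires only $n\ge c_0(\kappa^2d+B\tau)\log^2n$.*

The proofs are in Appendices A and B. We now prove part (a) of the theorem.

**Reductions.** If $f\in\mathbb H$ has $\|f\|_\infty>2\kappa\sqrt d$, then $\|f\|_\mu>2$. Since $\|\Pi V^*\|_\mu\le1$, replacing $f$ by zero lowers the loss. After Step 3, the loss is always at most $9\kappa^2d$.

Condition (3) gives $K,M\le N$. By (MIX), the joint law of the segments $(X_1,\dots,X_{2N})$ and $(X_{3N+1},\dots,X_{5N+1})$ is within total variation $(1-1/\tau)^N\le1/n$ of the product of their laws. At an additive cost $C\kappa^2d/n$, we may therefore treat the segments as independent and bound the loss only on the event that Lemma 2 holds for both $I_1$ and $I_2$.

Condition on a first segment for which Lemma 2 holds. Then $\psi$ is fixed, and
$$
\tfrac23|\theta|^2\le\|\theta^\top\psi\|_\mu^2\le2|\theta|^2\ \text{ for all }\theta,\qquad \sup_x|\psi(x)|^2\le2\kappa^2d. \tag{6}
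$$

**There are few slow indices.** Let $m$ be their number. Lemma 2 gives $\hat S_{I_1}(\psi_j)\le\frac32S(\psi_j)+1/K$. Summing over slow $j$ and applying Lemma 1(a),
$$
\frac{13m}K\le\frac32\Big(\frac{6m}K+2B\Big)+\frac mK.
$$
Thus $m\le\min\{d,BK\}$. Considering $K\ge H$ and $K<H$ separately gives $mH\le Kd+BH^2$. Applying Lemma 1(a) to the fast and slow coordinates of $Z_t$, we obtain
$$
\mathbb E|Z_t|^2\le6Kd+6mH+4BH^2\lesssim Kd+BH^2. \tag{7}
$$

**The system is well conditioned.** If $\theta$ is supported on fast indices and $f=\theta^\top\psi$, then $\hat S_{I_1}(f)\le13|\theta|^2/K$. Lemma 2 and (6) give
$$
S(f)\le28|\theta|^2/K,\qquad \hat S_{I_2}(f)\le43|\theta|^2/K. \tag{8}
$$
The first of these uses only the first segment.

Now take any $\theta$ and let $f=\theta^\top\psi$. On the event for $I_2$ we have $\hat\Sigma_{I_2}(f)\ge|\theta|^2/3$. The slow coordinates of $\alpha_t$ vanish and $43/K\le1/12$, so Cauchy–Schwarz gives
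$$
\theta^\top\hat A\theta\ge\hat\Sigma_{I_2}(f)-\frac{|\theta|}{\sqrt{12}}\hat\Sigma_{I_2}(f)^{1/2}\ge\tfrac12\hat\Sigma_{I_2}(f)\ge\frac{|\theta|^2}6.
$$
Writing $\Pi V^*=\theta_*^\top\psi$, the loss on this event is at most $72|\hat b-\hat A\theta_*|^2$. We bound the expectation of this quantity over the whole second segment.

**The residual.** Let $\psi^{\rm s}$ be $\psi$ with its fast coordinates set to zero. By construction,
$$
Z_t-\gamma Z_{t-1}=\psi(X_t)-\alpha_t-\gamma^M\psi^{\rm s}(X_{t-M}).
$$
Substituting (5) into $\hat b$ and summing by parts gives $\hat b-\hat A\theta_*=R_1+R_2+R_3+R_4$, where
$$
\begin{aligned}
R_1&=\frac1N\sum_{t\in I_2}\{\psi(X_t)-\alpha_t\}e(X_t),&
R_2&=\frac\gamma N\sum_{t\in I_2}Z_t\zeta_{t+1},\\
R_3&=\frac\gamma N\{Z_{4N}V^*(X_{4N+1})-Z_{5N}V^*(X_{5N+1})\},&
R_4&=-\frac{\gamma^M}N\sum_{t\in I_2}\psi^{\rm s}(X_{t-M})V^*(X_t).
\end{aligned}
$$
By orthogonality of martingale differences and (7),
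$$
\mathbb E|R_2|^2+\mathbb E|R_3|^2\lesssim(Kd+BH^2)/n.
$$
Since $\gamma^M\le1/n$, we have $|R_4|^2\le2\kappa^2d/n^2$.

Because $e\perp\mathbb H$, the mean of $R_1$ is $-\mathbb E[\alpha_te(X_t)]$. Testing it against unit vectors and using (8) gives $|\mathbb ER_1|^2\le28\rho^2/K$.

Finally, $R_1$ is a linear combination of averages of the form in Lemma 1(b), with lags $k\le K$ and coefficients of total absolute value at most two. Minkowski's inequality and (6) give
$$
\mathbb E|R_1-\mathbb ER_1|^2\lesssim(\kappa^2Kd+B\tau)\rho^2/n.
$$
Adding these bounds and using $\rho\le1$ proves (a).

For (b), we have $\alpha_t=0$, so only the first bound of Lemma 2 is needed. Now $R_1$ has mean zero and involves only lag zero, while $\mathbb E|Z_t|^2\le6Hd+2BH^2$. The same argument gives the claim. ∎

### 5.2 Proof of Theorem 2

We describe a common template, reduce estimation to testing, and then construct a family for each term.

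#### 5.2.1 A template

Let $Q$ be a transition matrix on a finite set $\mathcal Y$, with stationary law $\varpi$, such that
$$
\frac2\tau\varpi\le Q(y,\cdot)\le\frac B3\varpi\quad\text{for all }y. \tag{9}
$$
Let $W$ satisfy $QW=\beta W$ for some $\beta\in[0,1)$, with $\|W\|_\infty\le1/8$. Put
$$
g=\frac2\gamma(1-\gamma\beta)W.
$$
Since $\gamma\ge3/4$, we have $\|g\|_\infty\le1/2$. On states $x=(y,\varepsilon)\in\mathcal Y\times\{\pm1\}$, define
$$
r(x)=\frac\varepsilon2,\qquad P\big((y,\varepsilon),(y',\varepsilon')\big)=Q(y,y')\,\frac{1+\varepsilon'g(y)}2.
$$
Then $\gamma P(r+W)=\gamma g/2+\gamma\beta W=W$, so that $V^*=r+W$.

Let $\mathbb H$ be spanned by $1$, $\varepsilon$ and at most $d-2$ functions $\phi_j(y)$. We require these to be centered and orthonormal under $\varpi$, with $\sum_j\phi_j^2\le2(d-2)$.

Let $\mu_0$ be the product of $\varpi$ and the uniform law on signs. Then $\frac12\mu_0\le\mu\le\frac32\mu_0$, and (9) gives $\mu_0/\tau\le P(x,\cdot)\le B\mu$. For $f\in\mathbb H$,
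$$
\|f\|_\infty^2\le2d\|f\|_{\mu_0}^2\le4d\|f\|_\mu^2.
$$
Hence the instance belongs to $\mathfrak C$ whenever $W\in\mathbb H$ or $\|W\|_\infty\le\rho$.

In the rest of Section 5.2, $y=(i,s,z)$, where $(i,s)$ is uniform on $\{1,\dots,D\}\times\{\pm1\}$ under $\varpi$. The features are $\phi_j=\sqrt D\,s\,\mathbf 1\{i=j\}$. For $v\in\{\pm1\}^D$, write $\eta_v=v_is$.

Both $W$ and $\varepsilon$ are centered. Suppose that $\mathbb E_\mu[Ws\mid i]=\omega v_i$ and $\mathbb E_\mu[\varepsilon s\mid i]=\chi v_i$. Then both are orthogonal to each combination of the $\phi_j$ that is orthogonal to $\eta_v$. Solving the remaining two normal equations gives
$$
\Pi W=\vartheta\eta_v+\vartheta'\varepsilon,\qquad \vartheta=\frac{\omega-\chi\langle W,\varepsilon\rangle}{1-\chi^2}. \tag{10}
$$

#### 5.2.2 Reduction to testing

Let $\bar\mu$ be the uniform law on the state space.

**Lemma 3.** *Let $D\ge32$, and fix $(\mathcal X,\mathbb H,r)$ as above. For each $v\in\{\pm1\}^D$, consider a prior on instances in $\mathfrak C$ that satisfy $\mu\ge\bar\mu/4$ and (10), with a common value of $\vartheta$. Suppose that the resulting law of the data is within total variation $1/10$ of a law $\mathbb P_v$, and that $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le D/32$ for a common $\mathbb P_0$. Then $\mathfrak M_n\ge\vartheta^2/40$.*

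*Proof.* By the Varshamov–Gilbert bound, there are at least $e^{D/8}$ sign vectors at pairwise Hamming distance at least $D/4$ [17]. For any two of them, $\|\eta_v-\eta_{v'}\|_{\bar\mu}\ge1$. By Fano's inequality, any test among them has average error probability at least
$$
1-\frac{D/32+\log2}{D/8}-\frac1{10}\ge\frac25.
$$
Given $\hat f$, project it in $L^2(\bar\mu)$ onto the span of the $\phi_j$, and select the nearest $\vartheta\eta_v$. An error implies $\|\hat f-\Pi V^*\|_{\bar\mu}\ge|\vartheta|/2$, so the loss is at least $\vartheta^2/16$. ∎

All our families have $\varpi$ at least half the uniform law, so $\mu\ge\bar\mu/4$. We repeatedly use that a sign with mean $u$ has divergence at most $u^2$ from a uniform sign. We write $Y_t$ for the $\mathcal Y$-component of $X_t$.

#### 5.2.3 The terms $d/n$, $BH^2/n$ and $B\tau\rho^2/n$

**Well-specified families.** Omit the coordinate $z$. Let $Q$ hold with probability $\beta$ and otherwise redraw $y$ uniformly. Take $W=a\eta_v\in\mathbb H$, so that $\vartheta=a$.

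Given $Y_0,\dots,Y_n$, the reward signs are independent with means $g(Y_{t-1})$. The divergence from the model with $W=0$ is therefore at most $8n(1-\gamma\beta)^2a^2$. Two choices satisfy (9) and the conditions of Lemma 3:

- Take $\beta=0$, $D=d-2$ and $a=c\sqrt{d/n}$. This gives $\mathfrak M_n\gtrsim d/n$.
- Take $\beta=1-2/\tau$, $D=\lfloor B/6\rfloor$ and $a=cH\sqrt{B/n}$. Here $1-\gamma\beta\le3/H$, and we get $\mathfrak M_n\gtrsim BH^2/n$.

The sample size condition ensures $a\le1/8$ in both cases.

**A shift of the stationary law.** Let $z\in\{\pm1\}$, $D=\lfloor B/24\rfloor$ and $\delta=c\sqrt{B\tau/n}\le1/2$. Set
$$
\varpi_v(i,s,z)=\frac{1+\delta v_iz}{4D},\qquad W=asz,\qquad a=\rho/8.
$$
Let $Q$ hold with probability $\beta=1-2/\tau$ and otherwise redraw from $\varpi_v$. Then (9) holds.

Since $Q$ is reversible, $\mathbb E_\mu[\varepsilon\mid y]=Qg(y)=g_0sz$ for some $g_0\in[0,1/2]$. Thus $\omega=a\delta$, $\chi=g_0\delta$ and $\langle W,\varepsilon\rangle=ag_0$. Formula (10) gives $\vartheta\ge3a\delta/4$.

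The function $g$ does not depend on $v$ or $\delta$. Revealing $Y_0$ and the redraw times bounds the divergence from the model with $\delta=0$ by $(1+2n/\tau)\delta^2\le D/32$. Lemma 3 gives $\mathfrak M_n\gtrsim B\tau\rho^2/n$.

#### 5.2.4 The hidden walk

Set
$$
T=\min\big\{H,\ \rho\sqrt{n/d},\ (B^2\rho^2n/d)^{1/3}\big\}.
$$
The remaining term of Theorem 2 equals $Td/n$. If $T<4$, it is covered by the bound $d/n$. Assume therefore that $T\ge4$, and put $D=d-2$ and $L=\lfloor\min\{\sqrt T,B/3\}\rfloor\ge2$.

**Construction.** Let $z\in\{1,\dots,L\}$. From $y=(i,s,z)$, draw $(i',s')$ uniformly, and independently update $z$ as follows.

- With probability $2/\tau$, redraw $z$ uniformly.
- Otherwise, move to $z+\eta_v(y)$ with probability $L^2/T$, and hold with the remaining probability. A move outside $\{1,\dots,L\}$ is replaced by a hold.

The uniform law is stationary, and (9) holds because $L\le B/3$. Define
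$$
h(z)=-\cos\frac{\pi(z-1/2)}L,\qquad \tilde h(z)=\sin\frac{\pi(z-1/2)}L.
$$
The function $h$ is centered, with $h(0)=h(1)$ and $h(L+1)=h(L)$. The addition formula therefore gives
$$
Qh=\beta h+q\,\eta_v\tilde h, \tag{11}
$$
where
$$
\beta=\Big(1-\frac2\tau\Big)\Big\{1-\frac{L^2}T\Big(1-\cos\frac\pi L\Big)\Big\},\qquad q=\Big(1-\frac2\tau\Big)\frac{L^2}T\sin\frac\pi L.
$$
From $L^2\le T\le H\le\tau$ and elementary bounds on sine and cosine,
$$
\beta\ge0,\qquad1-\beta\ge\frac2T,\qquad1-\gamma\beta\le\frac8T,\qquad\frac LT\le q\le\frac{\pi L}T. \tag{12}
$$

Take $W=a\,Qh$ with $0<a\le\rho/64$. Since $Q(\eta_v\tilde h)=0$, equation (11) gives $QW=\beta W$. The template applies, with $g=\delta\,Qh$ and $\delta\le22a/T\le1/(2T)$.

The pair $(i,s)$ is drawn afresh, so $\chi=0$. Also $\mathbb E\tilde h\ge\mathbb E\tilde h^2=1/2$. By (10),
$$
\vartheta=aq\,\mathbb E\tilde h\ge\frac{aL}{2T}. \tag{13}
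$$

**Information in the features and rewards.** We first bound the divergence of $(i_t,s_t,\varepsilon_t)_{t\le n}$ from an i.i.d. uniform sequence. Let $\mathcal G_t$ be generated by $(i_u,s_u)_{0\le u\le t}$ and $(\varepsilon_u)_{1\le u\le t}$. Put
$$
m_t=\mathbb E[Qh(Y_t)\mid\mathcal G_t]=\mathbb E[h(z_{t+1})\mid\mathcal G_t],\qquad m_t'=\mathbb E[h(z_{t+1})\mid\mathcal G_t,\varepsilon_{t+1}].
$$
Given $\mathcal G_t$, the sign $\varepsilon_{t+1}$ has mean $\delta m_t$ and variance at least $3/4$. Given the full past, it is independent of $z_{t+1}$. Hence
$$
\mathrm{Cov}\big(h(z_{t+1}),\varepsilon_{t+1}\mid\mathcal G_t\big)=\delta\,\mathrm{Var}\big(Qh(Y_t)\mid\mathcal G_t\big)\in[0,\delta].
$$
Conditioning on a binary variable is the same as linear regression on it. It follows that $\mathbb E(m_t')^2\le\mathbb Em_t^2+2\delta^2$.

The pair $(i_{t+1},s_{t+1})$ is independent of $(\mathcal G_t,\varepsilon_{t+1},z_{t+1})$. By (11),
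$$
m_{t+1}=\beta m_t'+q\,\eta_v(Y_{t+1})\,\mathbb E[\tilde h(z_{t+1})\mid\mathcal G_t,\varepsilon_{t+1}],
$$
and the two terms are orthogonal. Therefore
$$
\mathbb Em_{t+1}^2\le\beta^2\,\mathbb Em_t^2+2\delta^2+q^2,\qquad \mathbb Em_0^2\le q^2.
$$
Iterating and using (12) gives $\mathbb Em_t^2\le(q^2+2\delta^2)T/2\le6L^2/T$. By the chain rule, the divergence is at most
$$
\sum_{t=0}^{n-1}\delta^2\,\mathbb Em_t^2\le C\,\frac{na^2L^2}{T^3}. \tag{14}
$$

**Hiding the walk.** The estimator sees full states, so we must conceal $z_t$. Append an i.i.d. uniform coordinate $j_t\in\{1,\dots,10n^2\}$. Then replace $(z_t,j_t)$ by the label $\sigma(z_t,j_t)$, where $\sigma$ is a bijection onto $\{1,\dots,10n^2L\}$. For each $\sigma$, this is an instance of the template with the same $\mathbb H$, $r$ and $\vartheta$. We place the uniform prior on $\sigma$.

With probability at least $19/20$, the variables $j_1,\dots,j_n$ are distinct. This event is independent of $\sigma$ and of the original chain. Conditionally on it, the labels form a uniformly random sequence of distinct elements, independent of the original chain.

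Thus the data law is within total variation $1/20$ of the product of this label law and the law of $(i_t,s_t,\varepsilon_t)_{t\le n}$. The label law does not depend on $v$, so (14) bounds the divergence of this product from a common reference.

**Conclusion.** Choose $a^2=c\min\{\rho^2,T^3d/(nL^2)\}$, with $c$ small enough that $a\le\rho/64$ and (14) is at most $D/32$. Lemma 3 and (13) give
$$
\mathfrak M_n\gtrsim\min\Big\{\frac{\rho^2L^2}{T^2},\frac{Td}n\Big\}\gtrsim\min\Big\{\frac{\rho^2}T,\frac{\rho^2B^2}{T^2},\frac{Td}n\Big\}=\frac{Td}n.
$$
The last equality follows from the definition of $T$. The largest of our four lower bounds is at least a quarter of their sum, which proves the theorem. ∎

### 5.3 Proof of Theorem 3

The instance has one feature that forces a long look-ahead, and many features on which a long look-ahead is costly.

**Construction.** Use the template with $y=(z,s,\xi)\in\{\pm1\}^2\times\{\pm1\}^{d-3}$. The coordinate $z$ holds with probability $\beta=1-2/\tau$ and is otherwise redrawn uniformly. The coordinates $s$ and $\xi$ are redrawn uniformly at every step. Then (9) holds with $B=6$. Take
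$$
W=az,\qquad a=\rho/8,\qquad\phi_0=(z+s)/\sqrt2,\qquad\varphi=(1,\varepsilon,\phi_0,\xi).
$$
The features are orthonormal under $\mu_0$, which gives the stated bounds on the Gram matrix.

Write $g=g_1z$ and $g_0=\beta g_1$, so that $\mathbb E_\mu[\varepsilon\mid y]=g_0z$. The normal equations give $\Pi W=\vartheta\phi_0+\vartheta'\varepsilon$, with
$$
\vartheta=\frac a{\sqrt2}\,\frac{1-g_0^2}{1-g_0^2/2}\in\Big[\frac a2,\frac a{\sqrt2}\Big],\qquad \vartheta'=g_0\Big(a-\frac\vartheta{\sqrt2}\Big)\in[0,ag_0].
$$
Consequently $\|e\|_\infty\le3a$, and for $k\ge1$,
$$
P^ke=a'\beta^kz,\qquad a'=a-\vartheta/\sqrt2-\vartheta'g_1/\beta\ge a/4. \tag{15}
$$

**Reduction to a residual.** Put $\tilde n=n-K$ and $\Pi V^*=\theta_*^\top\varphi$. By (5),
$$
\Delta_t:=G_t^w(\Pi V^*)-\Pi V^*(X_t)=e(X_t)-\sum_kw_k\gamma^ke(X_{t+k})+\sum_{l=1}^Ku_l\zeta_{t+l},
$$
where $u_l=\gamma^l\sum_{k\ge l}w_k$. Every solution $\hat\theta$ of (2) satisfies
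$$
(\hat A_w+\lambda I)(\hat\theta-\theta_*)=\Xi:=\frac1{\tilde n}\sum_{t\le\tilde n}\varphi(X_t)\Delta_t-\lambda(\theta_*-\theta_r),
$$
where $\hat A_w=\tilde n^{-1}\sum_{t\le\tilde n}\varphi(X_t)\{\varphi(X_t)-\sum_kw_k\gamma^k\varphi(X_{t+k})\}^\top$.

Apply the first bound of Lemma 2 to the whole path. With Cauchy–Schwarz and $\tilde n\ge n/2$, it gives $\|\hat A_w\|_{\rm op}\le9$ with probability at least $1-1/n$. On this event,
$$
\|\hat f-\Pi V^*\|_\mu^2\ge\frac{|\Xi|^2}{2(9+\lambda)^2}. \tag{16}
$$
Let $\bar\beta=\sum_kw_k(\gamma\beta)^k$. There are two cases.

**Case 1: $\bar\beta+\lambda\ge1/200$.** By (15), the $\phi_0$-coordinate of $\Xi$ has mean
$$
-a'\bar\beta/\sqrt2-\lambda\vartheta\le-a(\bar\beta+\lambda)/6.
$$
Its martingale part has standard deviation at most $C\sum_lu_l/\sqrt n\le CH/\sqrt n$. By Lemma 1(b) and the bound $\gamma^k\sqrt{k+\tau}\lesssim\sqrt\tau$, its remaining part has standard deviation at most $Ca\sqrt{\tau/n}$.

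Both are arbitrarily small multiples of $a$ when $c_0$ is large. By Chebyshev's inequality, $|\Xi|\ge a(\bar\beta+\lambda)/12$ with probability at least $1/2$. Then (16) gives a loss of at least $c\rho^2$.

**Case 2: $\bar\beta+\lambda<1/200$.** Since $(\gamma\beta)^H\ge1/100$, we have $\sum_{k\le H}w_k\le1/2$. Hence $u_l\ge1/8$ for all $l\le H$.

The reward sign gives each $\zeta_t$ a conditional variance of at least $3/16$. The terms of $\Delta_t$ involving $e$ are bounded by one in total. Thus $\mathbb E\Delta_t^2\ge cH$ for $H\ge c_0$, while Azuma's inequality gives $\mathbb E\Delta_t^4\le CH^2$.

The $\xi$-coordinates of $\Xi$ form the vector $\Xi'=\tilde n^{-1}\sum_t\xi_t\Delta_t$. The i.i.d. sign vectors $\xi_t$ are independent of the whole sequence $(\Delta_t)$. Conditioning on that sequence gives
$$
\mathbb E|\Xi'|^2=\frac{(d-3)\,\mathbb E\Delta_1^2}{\tilde n},\qquad \mathbb E|\Xi'|^4\le\frac{3(d-3)^2\,\mathbb E\Delta_1^4}{\tilde n^2}.
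$$
By the Paley–Zygmund inequality, $|\Xi'|^2\ge cHd/n$ with probability at least $c$. Then (16) gives a loss of at least a constant times $Hd/n$.

In both cases, the failure probability $1/n$ in (16) is absorbed by taking $c_0$ large. ∎

## 6 Discussion

Under a bounded transition density, the two terms of the rate in [1] scale with $B$ rather than $d$. A weaker interaction between horizon and dimension remains. It is caused entirely by mis-specification, and no estimator avoids it. Attaining the resulting rate takes more than tuning the weights of a TD method, but two look-aheads on a learned pair of subspaces suffice.

Several questions remain open. For $B<\sqrt H$, our bounds need not match in the window $B^2\sqrt{d/n}<\rho<H^{3/2}B^{-1}\sqrt{d/n}$, where the density bound limits the number of levels of the hidden walk. Our lower bounds assume $\tau\ge H$, as in [1]. Finally, the rate-optimal choice of $K$ depends on $\rho$. A constant $K$ gives a constant approximation factor without this knowledge, but we have not shown that (4) can be attained adaptively.

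## Appendix A: Proof of Lemma 1

By (DEN), $P$ has a density $p(x,y)\le B$ with respect to $\mu$. By stationarity, it integrates to one in either variable, almost everywhere. For $f\in L^2(\mu)$, the kernels $p(x,y)f(x)$ and $p(x,y)f(y)$ therefore have squared Hilbert–Schmidt norm at most $B\|f\|_\mu^2$. Hence, for any bounded functions $(h_j)$ with Gram matrix at most $2I$,
$$
\sum_j\|P(fh_j)\|_\mu^2\le2B\|f\|_\mu^2,\qquad\sum_j\|P^*(fh_j)\|_\mu^2\le2B\|f\|_\mu^2, \tag{17}
$$
where $P^*$ is the adjoint of $P$ in $L^2(\mu)$.

**Part (a).** Expand the square. Pairs of times at distance at most one contribute at most $2m\cdot3\sum_ku_k^2$. At distance $l\ge2$, inequality (17) with $f=1$ gives
$$
\Big|\sum_j\langle\psi_j,P^l\psi_j\rangle\Big|=\Big|\sum_j\langle P^*\psi_j,P^{l-2}P\psi_j\rangle\Big|\le2B.
$$
Summing over pairs proves the claim.

**Part (b).** Let $E$ be the operator that maps a function to its $\mu$-mean. By (MIX), $P^l-E$ has norm at most $2(1-1/\tau)^l$ on $L^\infty(\mu)$. It has norm at most two on $L^1(\mu)$. By Riesz–Thorin interpolation, its norm on $L^2(\mu)$ is at most $2(1-1/\tau)^{l/2}$. These norms sum over $l\ge0$ to at most $4\tau$.

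Let $U_t=\psi(X_{t-k})f(X_t)$, and let $C_t$ be the trace of the covariance between $U_0$ and $U_t$. For $|t|\le k+1$, use $|C_t|\le\Lambda\|f\|_\mu^2$. For $t\ge k+2$, the Markov property gives
$$
C_t=\sum_j\Big\langle P^*\big(f\,P^{*k}\psi_j\big),\ (P^{t-k-2}-E)\,P\big(\psi_j\,P^kf\big)\Big\rangle.
$$
The family $(P^{*k}\psi_j)$ has Gram matrix at most $2I$, and $\|P^kf\|_\mu\le\|f\|_\mu$. By (17),
$$
|C_t|\le2B\|f\|_\mu^2\,\|P^{t-k-2}-E\|_{\rm op}.
$$
The claim follows from $\mathbb E|\bar U-\mathbb E\bar U|^2\le N^{-1}\sum_{t\in\mathbb Z}|C_t|$. ∎

## Appendix B: Proof of Lemma 2

We use two published inequalities.

- **Matrix Freedman [15, Theorem 1.2].** Let $D_j$ be symmetric $d\times d$ martingale differences with $\|D_j\|_{\rm op}\le R$, and let $\mathsf V=\sum_j\mathbb E_{j-1}D_j^2$. Then
$$
\mathbb P\Big(\Big\|\sum_jD_j\Big\|_{\rm op}\ge u,\ \|\mathsf V\|_{\rm op}\le v\Big)\le2d\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).
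$$
- **Vector Azuma [16, Theorem 3.5].** If $D_j$ are Euclidean martingale differences with $|D_j|\le b_j$, then $\mathbb P(|\sum_jD_j|\ge u)\le2\exp(-u^2/(2\sum_jb_j^2))$.

**A general claim.** Let $F_t=F(X_{t-\ell+1},\dots,X_t)$ be a symmetric matrix of size at most $n$. Suppose that $0\preceq F_t\preceq RI$ with $R\ge1$, and that $\mathbb EF_t\preceq I$. We claim that if
$$
n\ge|I|\ge C(\ell R+B\ell+B\tau\log n)\log n,
$$
then, with probability at least $1-n^{-2}$, the average of $F_t$ over $I$ is within $1/4$ of $\mathbb EF_0$ in operator norm.

Let $G(x)=\mathbb E[F_\ell\mid X_0=x]$. It has mean $\mathbb EF_0$ under $\mu$, and (DEN) gives $0\preceq G(x)\preceq B\,\mathbb EF_0\preceq BI$.

Set $\ell'=\ell\lceil5\tau\log n/\ell\rceil$. On each residue class of $I$ modulo $\ell'$, the states $X_{t-\ell}$ are within total variation $n^{-4}$ of an i.i.d. sample, by (MIX). Each class has at least a large constant times $B\log n$ elements, and $\mathbb EG^2\preceq BI$. Matrix Freedman and a union bound show that, with probability at least $1-2n^{-3}$, the average of $G(X_{t-\ell})$ on every class is within $1/8$ of $\mathbb EF_0$. The same then holds on every residue class modulo $\ell$.

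On a class modulo $\ell$, with $N'$ elements, the matrices $F_t-G(X_{t-\ell})$ are martingale differences of norm at most $R$. Their conditional second moments are at most $R\,G(X_{t-\ell})$. On the preceding event, their predictable variation has norm at most $2RN'$. Matrix Freedman bounds the probability that this event holds and their average exceeds $1/8$ in norm by $2n\exp(-cN'/R)\le n^{-4}$. A union bound over the classes proves the claim.

**The first bound.** Let $\phi$ be an orthonormal basis of $\mathbb H$. By (KER), $|\phi(x)|^2\le\kappa^2d$. Apply the claim to $F_t=\phi(X_t)\phi(X_t)^\top$, with $\ell=1$ and $R=\kappa^2d$.

**The second bound.** Write
$$
\bar\phi_t=\frac1K\sum_{k=1}^K\gamma^k\{\phi(X_{t-k})-P\phi(X_{t-k-1})\}+\frac1K\sum_{k=1}^K\gamma^kP\phi(X_{t-k-1}).
$$
By Bessel's inequality, $|P\phi(x)|^2\le\|p(x,\cdot)\|_\mu^2\le B$. The first sum is a martingale sum with increments at most $2\kappa\sqrt d/K$. Vector Azuma gives
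$$
\mathbb P(|\bar\phi_t|^2>R_0)\le2n^{-5},\qquad R_0=80\kappa^2d\log n/K+2B.
$$
Put $\Gamma=(\mathbb E\bar\phi_t\bar\phi_t^\top+I/K)^{-1/2}$, so that $\|\Gamma\|_{\rm op}^2\le K$. After a shift of the time index, apply the claim to
$$
F_t=\Gamma\bar\phi_t\bar\phi_t^\top\Gamma\,\mathbf 1\{|\bar\phi_t|^2\le R_0\},
$$
with $\ell=K$ and $R=KR_0$. Its sample size requirement follows from (3).

The truncation changes the mean by at most $2K\kappa^2dn^{-5}\le1/4$ in norm. With probability at least $1-2n^{-4}$, it changes none of the sampled matrices. Hence the untruncated average is within $1/2$ of its mean, and undoing the conjugation by $\Gamma$ gives the second bound. The failure probabilities sum to at most $1/n$. ∎
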